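# What the agreement of two conditional tail index estimators implies about the threshold and the bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditional tail index estimator can be tuned by asking that it agree with the Hill estimator computed in the same window. We study what this agreement implies along regular, nonrandom tuning sequences, for nonconstant, nonincreasing, locally absolutely continuous weights in $L^{2+\kappa}$. If the conditional distribution varies negligibly in the window, no extreme value assumption is needed. The standardized difference of the two estimators is then bounded in probability if and only if the tail is Pareto up to a remainder of order $k^{-1/2}$, where $k$ is the number of extremes used. It has a limit law if and only if the normalized remainder converges. If instead the tails are uniformly of Hall type, with a remainder of that order, and the tail index is merely continuous, boundedness forces an estimation error of order at most $k^{-1/4}$. This rate is attained. Errors just below it can escape every power-invariant diagnostic based on the extremes used.

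**AMS Subject Classifications:** 62G32, 62G20, 62G30, 26A12.

**Keywords:** Conditional tail index, random covariate, converse theorem, second-order condition, bandwidth.

## 1 Introduction

Inference on a heavy tail uses the largest observations of a sample and treats them as approximately Pareto. With a covariate, the observations in a window around the point of interest are also treated as approximately identically distributed. Limit theorems assume that both approximations are accurate, which cannot be checked directly.

A common substitute is to compare two estimators with different weights. Without covariates, this idea underlies the diagnostic of Guillou and Hall [9] and the kernel statistics of Goegebeur et al. [8]. Gardes and Girard [4] used it in a moving window. Gardes and Stupfler [5] introduced the standardized difference $\widehat C_n$ between their integrated log-quantile estimator and the local version of the estimator of Hill [10]. They proved its asymptotic normality under first-order, second-order and oscillation conditions, and used it to select both the threshold and the bandwidth. Such a use calls for the opposite implication: if $\widehat C_n$ stays bounded, what follows?

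The classical converse is due to Mason [13], who showed that consistency of the Hill estimator characterizes regular variation. Other first-order converses are given by Ghosh and Resnick [7] and Lo [12]. At second order, Geluk et al. [6] proved that, under a von Mises condition, asymptotic normality of the Hill estimator with a nonzero mean along a suitable sequence is equivalent to second-order regular variation. Segers [14] obtained Tauberian theorems for the bias. These second-order results start from a regularly varying tail and from a quantity centered at its unknown index.

Our aim is to answer the question for each tuning parameter. For the threshold, we start from an arbitrary conditional distribution that varies negligibly in the window. Boundedness of $\widehat C_n$ then yields the existence of a positive tail index together with the rate of the Pareto approximation. The existence of any limit law for $\widehat C_n$ is equivalent to a second-order expansion. To our knowledge this is new even without covariates.

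For the bandwidth, we assume uniformly Hall-type tails and a continuous tail index, but no oscillation condition. Boundedness of $\widehat C_n$ then guarantees the square root of the usual rate, and in general no more.

Section 2 defines the estimators. The results are stated and discussed in Section 3, and Section 4 concludes. Proofs are in the Appendix.

## 2 Framework

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)\in\mathcal E\times(0,\infty)$, where $\mathcal E$ is a metric space. Write
$$q(\alpha|x')=\inf\{y:\ \mathbb P(Y\le y\mid X=x')\ge1-\alpha\}.$$
This function need not be continuous. Fix $x\in\mathcal E$, and let $B_n$ be the closed ball with center $x$ and nonrandom radius $h_n$. Let $M$ be the number of covariates in $B_n$, and let $Z_1\ge\dots\ge Z_M$ be the logarithms of their responses. We assume throughout that $m_n=\mathbb EM\to\infty$ and that the following two conditions hold.

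**(T)** The function $u:(0,\infty)\to(0,1)$ is continuously differentiable, and $zu'(z)/u(z)\to-a$ as $z\to\infty$, with $0<a<1$.

**(W)** For some $\psi\in L^1(0,1)$, the function $\Phi(\alpha)=\alpha^{-1}\int_0^\alpha\psi$ is a nonconstant, nonincreasing probability density on $(0,1)$. It belongs to $L^{2+\kappa}$ for some $\kappa>0$.

Put $u_n=u(m_n)$, $v_n=m_nu_n$, $k=Mu(M)$, $K=\lfloor k\rfloor$ and $G(\alpha)=\alpha\Phi(\alpha)$. The integrated log-quantile estimator of [5] can be written
$$\widehat\gamma=\sum_{j=1}^KG(j/k)(Z_j-Z_{j+1}).$$
Replacing $\Phi$ by $1$ gives the local Hill estimator $\widehat\gamma^H$. Every other weight satisfying condition (A2) of [5] satisfies (W), including the Zipf weight $\Phi=-\log$. The statistic under study is
$$\widehat C_n=v_n^{1/2}\,\frac{\widehat\gamma-\widehat\gamma^H}{\widehat\gamma},$$
with $\widehat C_n=\infty$ if $\widehat\gamma$ is zero or undefined. Since $k/v_n\to1$ in probability, $v_n$ may be replaced by the observable $k$.

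Finally, define $A$ near zero by
$$A(u(z))=(zu(z))^{-1/2}.$$
It is regularly varying with index $r=(1-a)/(2a)$, and $A(u_n)=v_n^{-1/2}$. If $u(z)=z^{-a}$ for large $z$, then $A(\alpha)=\alpha^r$.

## 3 Asymptotic properties

### 3.1 Main results

We first consider the threshold. For some fixed $\iota>0$, let
$$\omega_n=\sup\Big\{\Big|\log\frac{q(\alpha|x')}{q(\alpha|x)}\Big|:\ x'\in B_n,\ m_n^{-1-\iota}\le\alpha\le1-m_n^{-1-\iota}\Big\}.$$

**(O)** There is a sequence $\eta_n\to0$ such that $v_n^{1/2}\omega_n\le\eta_n\log\dfrac{q(u_n/4|x)}{q(u_n/2|x)}$.

**(R1)** $m_{n+1}-m_n=O(m_n^{1/2})$.

For a heavy tail, (O) is exactly the oscillation condition (6) of [5]. We have normalized it so that, like $\widehat C_n$, it is unchanged when $Y$ is raised to a positive power. Without covariates, both conditions hold automatically.

**Theorem 1.** *Assume (T), (W), (O) and (R1).*

*i) $\widehat C_n=O_P(1)$ if and only if there are $c,\gamma\in(0,\infty)$ such that*
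$$q(\alpha|x)=c\,\alpha^{-\gamma}\{1+O(A(\alpha))\}\quad\text{as }\alpha\downarrow0.\tag{1}$$
*In this case $\widehat\gamma-\gamma=O_P(v_n^{-1/2})$.*

*ii) $\widehat C_n$ converges in distribution to a finite random variable if and only if there are $c,\gamma\in(0,\infty)$ and $\beta\in\mathbb R$ such that*
$$q(\alpha|x)=c\,\alpha^{-\gamma}\{1+\beta A(\alpha)+o(A(\alpha))\}\quad\text{as }\alpha\downarrow0.\tag{2}$$
*In this case*
$$\widehat C_n\xrightarrow{d}\mathcal N\Big(\frac{\beta r}{\gamma}\int_0^1(1-\Phi(\alpha))\alpha^rd\alpha,\ \int_0^1\Phi^2-1\Big),$$
$$v_n^{1/2}(\widehat\gamma-\gamma)\xrightarrow{d}\mathcal N\Big(-\beta r\int_0^1\Phi(\alpha)\alpha^rd\alpha,\ \gamma^2\int_0^1\Phi^2\Big).$$

Under these conditions, $\widehat C_n$ has no non-Gaussian limit law. It cannot remain bounded for a lognormal tail, a Weibull tail, a finite endpoint, or a tail outside every domain of attraction. A nonzero limiting mean forces second-order regular variation with parameter $-r$.

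We now drop (O) and turn to the bandwidth.

**(H)** There are $r_0,C>0$ such that, for all $x'$ near $x$ and $\alpha\le1/2$,
$$|\log q(\alpha|x')-\log c(x')+\gamma(x')\log\alpha|\le C\alpha^{r_0}.$$
Here $\log c(\cdot)$ is bounded, and $\gamma(\cdot)$ is positive and continuous at $x$.

**(R2)** The sequence $h_n$ is nonincreasing and tends to $0$, and $\liminf m_{2n}/m_n>1$.

No modulus of continuity is imposed on $\gamma(\cdot)$, and $c(\cdot)$ may be discontinuous. Let $\Pi_n$ be the law of $X$ given $X\in B_n$. Choose $y_n$ so that
$$w_n(x')=u_n^{-1}\big(c(x')/y_n\big)^{1/\gamma(x')}$$
is a probability density with respect to $\Pi_n$. The resulting law $\pi_n$ approximates that of the covariates attached to the extremes. Let $\ell_n$ and $\sigma_n^2$ be the mean and variance of $1/\gamma(\cdot)$ under $\pi_n$.

**Theorem 2.** *Assume (T), (W), (H) and (R2).*

*i) If $\widehat C_n=O_P(1)$, then $\widehat\gamma-\gamma(x)=O_P(v_n^{-1/4}+u_n^{r_0/2})$.*

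*ii) Suppose that $u_n^{r_0}=O(v_n^{-1/2})$. Then $\widehat C_n=O_P(1)$ if and only if $\sigma_n^2=O(v_n^{-1/2})$. In this case $\widehat\gamma-\gamma(x)=O_P(v_n^{-1/4})$.*

The statistic thus reacts to the variance of the tail index in the window, whereas the estimator reacts to its mean. The order $v_n^{-1/2}$ for a detectable mixing variance is familiar from overdispersion (Cox [2]). Theorem 2 turns it into a bound on the error at $x$ itself.

The loss is not specific to $\widehat C_n$. Any statistic of $M$ and the $K+1$ largest responses in the window that is invariant under $Y\mapsto bY^p$, for $b,p>0$, is a function of
$$V_n=\Big(M,\ \big((Z_j-Z_{K+1})/\widehat\gamma^H\big)_{j\le K}\Big).$$
The next result uses the tail index function, and one of the evaluation points, of the simulations in [5].

**Theorem 3.** *Assume (T) and (W). Let $X$ be uniform on $[0,1]$, let $x=1/4$, and let*
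$$q(\alpha|x')=\alpha^{-\gamma(x')},\qquad\gamma(x')=\tfrac12\big(1+\tfrac13\sin(2\pi x')\big).$$
*If $v_n^{1/2}h_n^2\to\infty$ and $h_n^2=O(v_n^{-1/4})$, then*
$$\widehat C_n=O_P(1)\quad\text{and}\quad\widehat\gamma-\gamma(x)=-\big(\pi^2/9+o_P(1)\big)h_n^2.$$
*If moreover $h_n^2=o(v_n^{-1/4})$, the total variation distance between the law of $V_n$ and its law for Pareto responses independent of $X$ tends to zero.*

For $u(z)=z^{-a}$ and $h_n=n^{-(1-a)/(9-a)}$, all the assumptions of Theorem 2 ii) hold and the error has exact order $v_n^{-1/4}$.

### 3.2 Discussion of the hypotheses

Theorem 1 fails for some discontinuous weights. Take $\Phi=2$ on $(0,1/2]$ and zero elsewhere, so that $\widehat C_n$ compares the Hill estimators at $k/2$ and $k$. Without covariates, let $\log q(e^{-t})=t+\varepsilon\sin(2\pi t/\log2)$ for a small $\varepsilon>0$. The function $H$ in (4) below is then positive, smooth and periodic with period $\log2$. Both estimators equal $H(-\log u_n)+O_P(v_n^{-1/2})$. Hence $\widehat C_n=O_P(1)$, although the tail is not regularly varying.

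In Theorem 2, (H) cannot be replaced by regular variation with a continuous index. Let $X$ be uniform on $[0,1]$ and $x=0$. Let $\varphi:[0,1]\to[0,1/2]$ be continuous, increasing and concave, smooth on $(0,1]$, with $\varphi(0)=0$. Take the standard Pareto law at $0$, and for $y>0$ set
$$\mathbb P(\log Y>z\mid X=y)=e^{-(1-\varphi(y))z}\{1+y\varphi'(y)z\}=\frac{\partial}{\partial y}\big(ye^{-(1-\varphi(y))z}\big),\quad z\ge0.$$
This is a survival function because $y\varphi'(y)\le1/2\le1-\varphi(y)$. Given $X\le h$, the response is exactly Pareto with tail index $1/(1-\varphi(h))$. So $\widehat C_n$ has its Pareto law for every tuning, while the bias may vanish arbitrarily slowly.

Conditions (R1) and (R2) both hold if $h_n=n^{-b}$ with $0<b<1/d$, and $X$ has a density on $\mathbb R^d$ that is continuous and positive at $x$.

## 4 Concluding remarks

When the window is narrow enough, boundedness of $\widehat C_n$ fully validates the order of the threshold. As a check on the window, it tolerates errors of order $v_n^{-1/4}$. Theorem 3 suggests that a bandwidth diagnostic should compare different windows, or use the covariates of the extremes, as the homogeneity test of Yang [15] does.

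Our results concern the behavior of $\widehat C_n$ along a whole nonrandom tuning sequence. They give no guarantee from its value at a single sample size, and they do not describe the median-based selection rule of [5] itself.

## Appendix

### A.1 Auxiliary results

The constant $C$ may change from line to line. Put $t_n=-\log u_n$, $\delta(t)=A(e^{-t})$ and $\delta_n=\delta(t_n)=v_n^{-1/2}$. By (T), $\delta'/\delta\to-r$.

By (W), $\Phi$ is locally absolutely continuous on $(0,1]$, $\Phi(1)<1<\Phi(0+)$, and $\Phi(\alpha)\le C\alpha^{-\vartheta}$ with $\vartheta=1/(2+\kappa)<1/2$. Extend $\Phi$ and $G$ by zero on $(1,\infty)$, and put $G(0)=0$. The formula
$$\Phi(e^{-s})=\int_{[0,s]}e^w\,\nu(dw),\qquad s\ge0,\tag{3}$$
defines a probability measure $\nu$ on $[0,\infty)$. It is absolutely continuous on $(0,\infty)$, with $\nu\{0\}=\Phi(1)<1$ and $\int e^{w/4}\nu(dw)<\infty$.

Given $M$, let $T_1>\dots>T_M$ be an ordered standard exponential sample, and put $T=T_{K+1}$. For a function $f$, set
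$$\Gamma(f)=\sum_{j\le K}G(j/k)\{f(T_j)-f(T_{j+1})\},$$
and define $\Gamma^H$ likewise with the Hill weight.

Statements conditional on $M$ are made uniformly on the event $|M-m_n|\le m_n^{1/2}u_n^{-1/4}$, whose probability tends to one. On it, $k/v_n\to1$ and $\log(M/k)=t_n+o(\delta_n)$. The following facts hold for $t=t_n+o(\delta_n)$, and for both weights.

**(F1)** By Rényi's representation, given $M$, the variables $j(T_j-T_{j+1})$, with $T_{M+1}=0$, are independent standard exponentials. Hence $(T-t)/\delta(t)\xrightarrow{d}\mathcal N(0,1)$, and
$$\mathbb E[e^{p(T_{j+1}-t)}\mid M]\le C(k/j)^p\qquad(j\le K,\ 0<p\le1/4).$$
Given $M$ and $T_{j+1}$, the $j$ excesses over $T_{j+1}$ form an ordered standard exponential sample.

**(F2)** By monotonicity, $|k^{-1}\sum_{j\le K}\Phi(j/k)-1|\le\int_0^{1/k}\Phi=o(\delta_n)$. Put
$$(\zeta_n,\zeta_n^H)=\delta_n^{-1}\big(\Gamma(\mathrm{id})-1,\ \Gamma^H(\mathrm{id})-1\big).$$
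By Lindeberg's theorem, conditionally on $(M,T)$, this pair is asymptotically centered Gaussian with variances $\int\Phi^2$ and $1$, and covariance $1$.

**(F3)** Let $N_t(s)=k^{-1}\#\{j:T_j>t+s\}$. For $f$ left-continuous and locally of bounded variation,
$$\Gamma(f)=\int G(N_t(s))\,df(t+s).$$
Moreover $N_t(s)\to e^{-s}$ in probability, locally uniformly in $s$. Since $G(\alpha)\le C\alpha^{1/2}$, Jensen's inequality gives $\mathbb E[G(N_t(s))\mid M]\le Ce^{-s/2}$.

**(F4)** With $\psi_j=\int_{(j-1)/k}^{j/k}\psi$, we have $\Gamma(f)=\sum_{j\le K}\psi_j\{f(T_j)-f(T)\}$. Thus $|\Gamma(f)|\le2\|\psi\|_1\sup_{s\ge T}|f(s)|$.

Under (R1), $t_{n+1}-t_n=o(\delta_n)$. Let $n(t)$ be the last index with $t_n\le t$, so that $t-t_{n(t)}=o(\delta(t))$. When a real parameter $t$ tends to infinity below, the sample size is $n(t)$.

The first lemma bounds an overshoot.

**Lemma 1.** *Let $(W_j)$ be a nondecreasing process. Suppose that, given the past, each increment $\Delta$ satisfies $\mathbb P(\Delta\ge c_1)\ge c_1>0$ and $\mathbb Ee^{\Delta/4}\le C_1$. For $z>W_0$, let $\tau=\min\{j:W_j\ge z\}$. Then $\tau<\infty$ almost surely, and $\mathbb Ee^{(W_\tau-z)/4}$ is bounded in terms of $c_1$ and $C_1$ only.*

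**Proof.** The expected number of visits to any interval $[y,y+c_1)$ is at most $1/c_1$. So $\tau<\infty$, and
$$\mathbb Ee^{(W_\tau-z)/4}\le C_1\sum_j\mathbb E\big[e^{(W_j-z)/4};\,W_j<z\big]\le\frac{C_1}{c_1}\sum_{i\ge0}e^{-ic_1/4}.\qquad\square$$

In the next two lemmas, $L$ is any nondecreasing, left-continuous function on $(0,\infty)$. Let $\mu[s,t)=L(t)-L(s)$ and $\theta(ds)=e^{-s}\mu(ds)$. With $E$ standard exponential, put
$$H(t)=\mathbb E[L(t+E)-L(t)]=e^t\,\theta[t,\infty).\tag{4}$$
Clearly
$$H(t+s)\le e^sH(t)\quad(s\ge0),\qquad\mu[t,t+1)\le eH(t).\tag{5}$$
Both lemmas start from
$$\mathbb P(\Gamma^H(L)>0)\to1,\qquad\Gamma(L)/\Gamma^H(L)=1+O_P(\delta_n).\tag{6}$$

Lemma 2 is a sample version of a ratio Mercerian theorem, in the spirit of Drasin and Shea [3]. We use the following case of the theorem of Lau and Rao [11]. Let $\nu$ be a non-arithmetic probability measure on $[0,\infty)$. If $g\ge0$ is locally integrable on $[0,\infty)$ and $g(y)=\int g(y+w)\nu(dw)$ for almost every $y\ge0$, then $g$ is almost everywhere constant.

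**Lemma 2.** *Under (R1) and (6), $H$ is finite and positive, and $H(t+s)/H(t)\to1$ as $t\to\infty$, locally uniformly in $s$. For every $p>0$ and all large $t$,*
$$H(t+s)\le C_pe^{ps}H(t),\qquad s\ge0.\tag{7}$$

**Proof.** If $H$ vanished somewhere, $L$ would be eventually constant, contradicting (6). Choose $\varepsilon\in(0,1/2)$, $s_0>0$ and $s_1>1$ such that
$$\Phi\le1-2\varepsilon\ \text{ on }[e^{-3s_0},1],\qquad\Phi\ge1+2\varepsilon\ \text{ on }(0,2e^{-s_1}].$$

*Step 1: finiteness.* Fix $D>s_1$. With probability tending to one, $\Gamma(L)\le(1+\varepsilon)\Gamma^H(L)$ and $e^{-s}/2\le N_t(s)\le2e^{-s}$ on $[-1,D]$. Write $\Gamma(L)-(1+\varepsilon)\Gamma^H(L)$ as an integral by (F3). Its integrand vanishes for $s<-1$, is at least $-4e^{-s}$ on $[-1,s_1)$, and is at least $\varepsilon N_t(s)$ afterwards. Hence, for all large $t$,
$$\theta[t+s_1,t+D)\le C_0\,\theta[t-1,t+s_1),\qquad C_0=8/\varepsilon.$$

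The constant $C_0$ does not depend on $D$. Put $l=s_1+1$, $J=\lceil2C_0\rceil$ and $a_j=\theta[t+jl,t+(j+1)l)$. For large $t$ we obtain $a_{j+1}+\dots+a_{j+J}\le C_0a_j$ for all $j\ge0$. Each of these $J$ terms is at most $C_0a_j$, and one is at most $a_j/2$. Iteration gives $a_j\le2C_02^{-j/J}a_0$. So $H$ is finite, and the probability measures $\theta_t=\theta(t+\cdot)/\theta[t,\infty)$ on $[0,\infty)$ are tight as $t\to\infty$.

*Step 2: limit points.* Let $t^i\to\infty$ be such that $\theta_{t^i}$ converges weakly to $\theta_\infty$. Put $g(y)=e^y\theta_\infty[y,\infty)$. Take $t=t^i+y$, where $y>0$ is not an atom of $\theta_\infty$. If $y+D$ is not an atom either, (F3) gives
$$\frac1{H(t^i)}\int_{s\le D}G(N_t(s))\,\mu(t+ds)\xrightarrow{P}e^y\int_{[y,y+D]}\Phi(e^{y-s})\,\theta_\infty(ds).$$
The same holds for the Hill weight. For that weight, the part $s>D$ has conditional mean at most $2e^y\theta_{t^i}(y+D,\infty)$, which is uniformly small for large $D$. Therefore $\Gamma^H(L)/H(t^i)\to g(y)$ in probability, and by (6) so does $\Gamma(L)/H(t^i)$. Since $G\ge0$, letting $D\to\infty$ and using (3) yields
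$$g(y)\ge\int g(y+w)\,\nu(dw).\tag{8}$$

*Step 3: proof of (7).* Start a random walk $(W_j)$ with step law $\nu$ at a non-atom $y\in(0,1)$. It almost surely avoids the atoms of $\theta_\infty$, so $g(W_j)$ is a nonnegative supermartingale. Stopping at the first passage over $z\ge1$ gives $\mathbb Eg(W_\tau)\le e$.

By Lemma 1, $\mathbb P(W_\tau\le z+D_0)\ge1/2$ for some $D_0$ depending only on $\nu$. On this event $g(z+D_0)\le e^{D_0}g(W_\tau)$. Thus $g\le2e^{D_0+1}$ on $[D_0+1,\infty)$, whatever the limit point. By the portmanteau theorem,
$$\limsup_{t\to\infty}H(t+s)/H(t)\le2e^{D_0+1}\qquad(s\ge D_0+1).$$
Choose such an $s$ with $e^{ps}>2e^{D_0+1}$, iterate, and use (5). This proves (7).

*Step 4: slow variation.* By (F3), (5) and (7), for $D\ge0$,
$$\mathbb E\Big[\int_{s\ge D}G(N_t(s))\,\mu(t+ds)\ \Big|\ M\Big]\le Ce^{-D/2}H(t+D)\le Ce^{-D/4}H(t).\tag{9}$$
Hence (8) is an equality. By the Lau–Rao theorem and the monotonicity of $e^{-y}g(y)$, the function $g$ is constant on $(0,\infty)$.

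It remains to see that this constant is positive. With probability tending to one, $\Gamma(L)\ge(1-\varepsilon)\Gamma^H(L)$, $N_t(s_0)\le1$ and $N_t(2s_0)\ge e^{-3s_0}$. By (F3), these imply
$$\varepsilon e^{-3s_0}\mu[t+s_0,t+2s_0)\le\int_{s\ge2s_0}G(N_t(s))\,\mu(t+ds).$$
By (9) and Markov's inequality, the nonrandom left side is at most $CH(t+2s_0)$. Thus $H(t+s_0)\le CH(t+2s_0)$ for all large $t$, and $g>0$.

Consequently $H(t^i+1+s)/H(t^i+1)\to1$ for $s>0$. Every sequence tending to infinity has a subsequence of the form $t^i+1$, so $H(t+s)/H(t)\to1$. Local uniformity follows from the monotonicity of $e^{-t}H(t)$. $\square$

The next lemma is the main step. We select suitable realizations of the sample, use them as transition laws of two Markov chains, and apply a maximum principle.

**Lemma 3.** *Under (R1) and (6), there are $c,\gamma\in(0,\infty)$ such that $L(t)=\log c+\gamma t+O(\delta(t))$.*

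**Proof.** *Step 1: a random mean value property.* For $j\le K$, let
$$p_j=\frac jk\Big\{\Phi\Big(\frac jk\Big)-\Phi\Big(\frac{j+1}k\Big)\Big\}\ge0,\qquad\widehat H_j=\frac1j\sum_{i\le j}\{L(T_i)-L(T_{j+1})\}.$$
Then $\Gamma(L)=\sum p_j\widehat H_j$ and $\Gamma^H(L)=(K/k)\widehat H_K$. Summation by parts gives
$$\sum p_j=1+o(\delta(t)),\qquad\sum p_j(k/j)^b\le\int_0^1\Phi(\alpha)\alpha^{-b}d\alpha<\infty\quad(0\le b<1-\vartheta).\tag{10}$$

Given $M$ and $T_{j+1}=y$, the variable $\widehat H_j$ is an average of $j$ independent copies of $L(y+E)-L(y)$. These have mean $H(y)$. By (5) and (7), their variance is at most $CH(y)^2$ for large $y$. Choose $p\in(0,1/4]$ with $1/2+p<1-\vartheta$. Lemma 2 and (F1) give
$$\mathbb E\big[|\widehat H_j-H(T_{j+1})|;\ T_{j+1}\ge t-1\ \big|\ M\big]\le C\delta(t)H(t)(k/j)^{1/2+p}.$$
Let $\widehat P$ be the probability measure on $[T,\infty)$ with mass proportional to $p_j$ at $T_{j+1}$. Combining the last bound with (10) and (6), we get
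$$\int H\,d\widehat P=H(T)+O_P(\delta(t)H(t)).\tag{11}$$

Also, for some $c_1>0$,
$$\int e^{(s-t)/4}\widehat P(ds)=O_P(1),\qquad\mathbb P\big(\widehat P[t+c_1,\infty)\ge c_1\big)\to1.\tag{12}$$
The first statement follows from (F1) and (10). For the second, choose $\alpha_0<1$ with $\int_0^{\alpha_0}(\Phi-\Phi(\alpha_0))>0$. The sum $\sum_{j\le\alpha_0k}p_j$ tends to this integral, and $T_{\lfloor\alpha_0k\rfloor+1}-t\to-\log\alpha_0$ in probability.

*Step 2: nonrandom transition laws.* Fix constants for which the bounds in (11) and (12) hold together with probability at least $0.9$ for all large $t$. By (F1), each of the events $\{t\le T\le t+\delta(t)\}$ and $\{t-\delta(t)\le T\le t\}$ has probability above $1/4$. Each therefore contains a realization satisfying these bounds.

Let $P_t^+$ be the value of $\widehat P$ at such a realization in the first event. There, (5) gives $H(T)\le e^{\delta(t)}H(t)$.

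At such a realization in the second event, let $P_t^-$ be $\widehat P$ conditioned on $[t,\infty)$, and let $\varrho=\widehat P[t,\infty)\ge c_1$. On $[T,t]$ we have $H\le e^{\delta(t)}H(T)$. So (11) gives $\varrho\int H\,dP_t^-\ge(\varrho-C\delta(t))H(T)$, while $H(T)\ge e^{-\delta(t)}H(t)$.

For every large $t$, we have obtained finitely supported laws $P_t^\pm$ on $[t,\infty)$ such that
$$\int H\,dP_t^+\le(1+C_2\delta(t))H(t),\qquad\int H\,dP_t^-\ge(1-C_2\delta(t))H(t).\tag{13}$$
They also satisfy $P_t^\pm[t+c_1,\infty)\ge c_1$ and $\int e^{(s-t)/4}P_t^\pm(ds)\le C$.

*Step 3: the maximum principle.* By Markov's inequality, $P_t^\pm[t+c_1,t+D]\ge c_1/2$ for a fixed $D$. Since $\delta'/\delta\to-r$, Lemma 2 gives $c_2>0$ with
$$\int H(s)\{\delta(t)-\delta(s)\}\,P_t^\pm(ds)\ge c_2\delta(t)H(t).$$
Put $H_\pm=H(1\pm R\delta)$ with $R=2C_2/c_2$. For large $t$, this inequality and (13) yield
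$$\int H_+\,dP_t^+\le H_+(t),\qquad\int H_-\,dP_t^-\ge H_-(t).$$

Run the Markov chains $W^\pm$ with transitions $P^\pm$ from a large $t$, and stop them at the first passage over $z>t$. Each $W_j^\pm$ takes finitely many values, so no measurability question arises. By (7) and Lemma 1, the stopped processes $H_\pm(W^\pm_{j\wedge\tau})$ are dominated by integrable variables. Hence
$$\mathbb EH_+(W_\tau^+)\le H_+(t),\qquad\mathbb EH_-(W_\tau^-)\ge H_-(t).$$

As $z\to\infty$, Lemmas 1 and 2 show that $H_\pm(W_\tau^\pm)/H(z)\to1$ in probability. These ratios are bounded in $L^2$, by (7) with $p=1/8$, so their means tend to one. Therefore
$$0<H_-(t)\le\liminf_{z\to\infty}H(z)\le\limsup_{z\to\infty}H(z)\le H_+(t)<\infty.$$
Since $H_+/H_-\to1$, the function $H$ has a limit $\gamma\in(0,\infty)$, and $H(t)=\gamma+O(\delta(t))$.

Finally, $L(t)+H(t)=e^t\int_t^\infty L(s)e^{-s}ds$ is a primitive of $H$. As $\int_t^\infty\delta\sim\delta(t)/r$, the result follows. $\square$

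The next lemma handles a remainder which may be discontinuous.

**Lemma 4.** *For bounded measurable $f$, we have $\delta_n^{-1}\Gamma(\delta f)=\mathcal D_\psi f(T)+o_P(1)$, where*
$$\mathcal D_\psi f(y)=\int_0^1\psi(\alpha)\{\alpha^rf(y-\log\alpha)-f(y)\}\,d\alpha.$$
*The same holds for $\Gamma^H$, with $\psi=1$.*

**Proof.** By (F4), both expressions are linear in $\psi$ and bounded by $C\|\psi\|_1$ when $T\ge t_n-1$. It thus suffices to treat an arbitrary $\psi$ continuous on $[0,1]$.

Given $(M,T)$, the $U_j=e^{T-T_j}$, $j\le K$, form an ordered uniform sample. Both $\max_j|U_j-j/k|$ and $\max_j|\delta(T_j)/\delta_n-U_j^r|$ tend to zero in probability. Hence
$$\delta_n^{-1}\Gamma(\delta f)=\frac1K\sum_{j\le K}\psi(U_j)\{U_j^rf(T-\log U_j)-f(T)\}+o_P(1).$$
Conditionally, this is an average of bounded independent variables with mean $\mathcal D_\psi f(T)$. Chebyshev's inequality concludes. $\square$

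The last lemma describes the effect of pooling. Put
$$e_n=\delta_n+u_n^{r_0}\int w_n^{1+r_0}d\Pi_n,\qquad I_\Phi=\int_0^1(\Phi(\alpha)-1)\log(1/\alpha)\,d\alpha.$$
We have $I_\Phi>0$, because $\Phi$ is nonincreasing and nonconstant with mean one.

**Lemma 5.** *Assume (H) and $h_n\to0$. Then $w_n=m_n^{o(1)}$ uniformly on $B_n$, $e_n=O(m_n^{-b})$ for some $b>0$, and*
$$\widehat\gamma=1/\ell_n+O_P(\sigma_n^2+e_n),\qquad\widehat\gamma-\widehat\gamma^H=\{I_\Phi\gamma(x)^3+o_P(1)\}\sigma_n^2+O_P(e_n).$$

**Proof.** Write $\lambda=1/\gamma(\cdot)$, $\tau_z=\lambda\,(z-\log c(\cdot))$ and $S_n(z)=\int e^{-\tau_z}d\Pi_n$. Define $Q_n$ by $S_n(Q_n(t))=e^{-t}$, so that $z_n=Q_n(t_n)=\log y_n$. Uniformly on $B_n$, $\lambda\to\lambda(x)$. Hence $z_n\sim\gamma(x)t_n$ and $\log w_n=t_n-\tau_{z_n}=o(t_n)$. Since $t_n\sim a\log m_n$, the first two claims follow.

Inverting (H) gives
$$\mathbb P(\log Y>z\mid X=x')=e^{-\tau_z(x')}\{1+O(e^{-r_0\tau_z(x')})\},$$
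uniformly for $x'\in B_n$ and $z\ge Q_n(t_n-2)$. Consider the ratio $\int e^{-(1+r_0)\tau_z}d\Pi_n/S_n(z)$. Its logarithmic derivative tends uniformly to $-r_0\lambda(x)$, and its value at $z_n$ is at most $e_n$. In the same range of $z$, therefore,
$$\mathbb P(\log Y>z\mid X\in B_n)=S_n(z)\{1+O(e_n)\}.$$
Let $L_n(t)$ be the quantile of order $1-e^{-t}$ of this pooled law. Since $-(\log S_n)'\to\lambda(x)$ uniformly, $L_n=Q_n+O(e_n)$ uniformly on $[t_n-1,\infty)$. Given $M$, we may represent $Z_j$ as $L_n(T_j)$. By (F4), $\widehat\gamma=\Gamma(Q_n)+O_P(e_n)$.

Let $\ell(z)$ and $\sigma^2(z)$ be the mean and variance of $\lambda$ under $e^{-\tau_z}\Pi_n/S_n(z)$. At $z=Q_n(t)$, differentiation gives
$$Q_n'(t)=1/\ell(z),\qquad Q_n''(t)=\sigma^2(z)/\ell(z)^3.$$
The density of this law with respect to $\pi_n$ lies between $e^{-o(1)|z-z_n|}$ and $e^{o(1)|z-z_n|}$. A variance is a minimal mean square, so the same factors compare $\sigma^2(z)$ with $\sigma_n^2$. Integrating, we find that uniformly in $s$,
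$$Q_n'(t_n+s)=1/\ell_n+\gamma(x)^3\sigma_n^2\{s+o(1)e^{|s|/4}\}.$$
By (F3),
$$\Gamma(Q_n)=\frac{\Gamma(\mathrm{id})}{\ell_n}+\gamma(x)^3\sigma_n^2\Big\{\int_0^1\Phi(\alpha)\log(1/\alpha)\,d\alpha+o_P(1)\Big\}.$$
The same argument applies to the Hill weight, and (F2) completes the proof. $\square$

### A.2 Proofs of the main results

**Proof of Theorem 1.** Put $L(t)=\log q(e^{-t}|x)$. We use the coupling of [5, Lemma 3]. Represent $Y_i$ as $q(e^{-E_i}|X_i)$, with independent standard exponentials $E_i$ independent of the covariates. Let the $T_j$ be the ordered $E_i$ in the window. With probability tending to one, all the $e^{-T_j}$ lie in the range defining $\omega_n$. Ordering does not increase the supremum distance, so $\max_j|Z_j-L(T_j)|\le\omega_n$. As in (F4),
$$|\widehat\gamma-\Gamma(L)|+|\widehat\gamma^H-\Gamma^H(L)|\le C\omega_n.\tag{14}$$
By (F3), with probability tending to one, $\Gamma^H(L)\ge\frac15\{L(t_n+\log4)-L(t_n+\log2)\}$. By (O), the right side of (14) is then at most $C\eta_n\delta_n\Gamma^H(L)$.

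*i)* If $\widehat C_n=O_P(1)$, this bound gives (6), since $\Gamma^H(L)=0$ would force $\widehat\gamma=0$. Lemma 3 then gives (1).

Conversely, under (1), write $L(t)=\log c+\gamma t+\delta(t)f(t)$ for large $t$. Here $f$ is bounded, and we extend it by zero to the rest of $\mathbb R$. Now $\omega_n=o(\delta_n)$, so (14) and Lemma 4 give
$$v_n^{1/2}(\widehat\gamma-\gamma)=\gamma\zeta_n+\mathcal D_\psi f(T)+o_P(1),\qquad\widehat C_n=\zeta_n-\zeta_n^H+\frac{d(T)}\gamma+o_P(1),\tag{15}$$
where
$$d(y)=(1-\Phi(1))f(y)+\int_0^1(\psi(\alpha)-1)\alpha^rf(y-\log\alpha)\,d\alpha.\tag{16}$$
Both quantities in (15) are $O_P(1)$.

*ii)* Condition (2) means that $f\to\beta$. Integration by parts then gives $\mathcal D_\psi f\to-\beta r\int_0^1\Phi(\alpha)\alpha^rd\alpha$. The stated limits follow from (15) and (F2).

Conversely, let $\widehat C_n$ converge in distribution. By i), (15) holds. By (F2),
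$$\mathbb Ee^{iy\widehat C_n}=e^{-y^2(\int\Phi^2-1)/2}\,\mathbb Ee^{iyd(T)/\gamma}+o(1).$$
So the bounded variables $d(T)$ converge in distribution, and $\mathbb Ed(T)$ has a limit $d_\infty$.

We claim that $d(t)\to d_\infty$. Let $t^i\to\infty$. The functions
$$z\mapsto\frac{L(t^i+z\delta(t^i))-\log c-\gamma t^i}{\delta(t^i)}=\gamma z+f(t^i+z\delta(t^i))+o(1)$$
are nondecreasing, and the $o(1)$ is locally uniform. The integral in (16) is bounded and uniformly continuous in $y$, being the convolution of a bounded function with an integrable one. By Helly's theorem, along a subsequence, $d(t^i+z\delta(t^i))$ converges for every $z$ to a bounded function $d^*(z)$. Moreover $d^*(z)+(1-\Phi(1))\gamma z$ is nondecreasing. By monotonicity, the convergence also holds along sequences $z_i\to z$ at each continuity point of $d^*$.

Fix $z_0$ and take the sample size $n(t^i+z_0\delta(t^i))$. By (F1), $(T-t^i)/\delta(t^i)\xrightarrow{d}\mathcal N(z_0,1)$. Thus $d^*$ has mean $d_\infty$ under $\mathcal N(z_0,1)$ for every $z_0$. The Gaussian location family is complete, so $d^*=d_\infty$ almost everywhere, and everywhere by monotonicity. Taking $z=0$ proves the claim.

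It remains to invert (16). The map $f\mapsto d$ is convolution with a nonzero point mass at the origin plus an integrable function. By (3) and integration by parts, its Fourier transform at $y$ is
$$1-\Phi(1)+\int_0^1(\psi(\alpha)-1)\alpha^zd\alpha=\frac z{1+z}\Big(1-\int e^{-zw}\nu(dw)\Big),\qquad z=r+iy.$$
This never vanishes, since $\int e^{-rw}\nu(dw)<1$. By Wiener's lemma, the convolution has an inverse of the same form. So $f$ is the convolution of $d$ with a finite measure. By dominated convergence, $f$ has a limit at $+\infty$, which is (2). $\square$

**Proof of Theorem 2.** Put $\varepsilon_n=\delta_n+u_n^{r_0}$, and keep the notation of Lemma 5. That lemma shows that $\widehat\gamma\to\gamma(x)$ in probability, and that $\widehat C_n=O_P(1)$ implies
$$\sigma_n^2=O(e_n).\tag{17}$$

We first show that (17) makes $w_n$ bounded on most of the window. Let $D_n=\{x'\in B_n:|\lambda(x')-\ell_n|\le1/t_n\}$. By Chebyshev's inequality, $\pi_n(D_n^c)\le t_n^2\sigma_n^2=O(m_n^{-b/2})$. Since $w_n=m_n^{o(1)}$ uniformly,
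$$\Pi_n(D_n^c)\to0,\qquad\int_{D_n^c}w_n^{1+r_0}d\Pi_n\to0.$$
On $D_n$ the oscillation of $\log w_n$ is bounded, because $z_n=O(t_n)$ and $\log c(\cdot)$ is bounded. As $\pi_n(D_n)$ and $\Pi_n(D_n)$ both tend to one, $1/C\le w_n\le C$ on $D_n$. It follows that
$$e_n=O(\varepsilon_n),\qquad\sigma_n^2=O(\varepsilon_n).\tag{18}$$
A second use of Chebyshev's inequality gives a constant $R$ such that, for all large $n$,
$$\Pi_n\big(|\lambda-\ell_n|>R\varepsilon_n^{1/2}\big)\le\Pi_n(D_n^c)+C/R^2\le1/8.\tag{19}$$

We now chain over nested balls, as in Campanato [1]. By (R2), $B_{2n}\subset B_n$ and $\Pi_n(B_{2n})=m_{2n}/(2m_n)\ge1/2$ for large $n$. The exceptional set in (19) therefore has $\Pi_{2n}$-probability at most $1/4$. Applying (19) also at $2n$, we find a point of $B_{2n}$ outside both exceptional sets. Thus
$$|\ell_n-\ell_{2n}|\le R(\varepsilon_n^{1/2}+\varepsilon_{2n}^{1/2}).$$
By (T) and (R2), $\limsup\varepsilon_{2n}/\varepsilon_n<1$. By continuity, $\ell_{2^jn}\to\lambda(x)$ as $j\to\infty$. Summing along $n,2n,4n,\dots$ gives $\ell_n-\lambda(x)=O(\varepsilon_n^{1/2})$. Together with Lemma 5 and (18), this proves i).

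In ii), $\varepsilon_n=O(\delta_n)$. Necessity is contained in (18), and the rate follows from i). Conversely, $\sigma_n^2=O(\delta_n)$ implies (17), hence (18). Lemma 5 then gives $\widehat C_n=O_P(1)$. $\square$

**Proof of Theorem 3.** Condition (H) holds for every $r_0$, and we take $r_0>r$. We have
$$\gamma(1/4+s)=2/3-\pi^2s^2/3+O(s^4).$$
The oscillation of $\lambda$ on $B_n$ is $O(h_n^2)$, and $h_n^2t_n\to0$. Hence $w_n\to1$ uniformly, and
$$e_n=O(\delta_n),\qquad\sigma_n^2=O(h_n^4)=O(\delta_n),\qquad1/\ell_n-\gamma(x)\sim-\pi^2h_n^2/9.$$
Since $\delta_n=o(h_n^2)$, Lemma 5 gives the first two statements.

Given $M$ and $Z_{K+1}=z$, the excesses $Z_j-z$, $j\le K$, form an ordered independent sample. Its density $p$ is the mixture of the densities $\lambda e^{-\lambda y}$ under $e^{-\tau_z}\Pi_n/S_n(z)$. Expand in $\lambda$ around its mean $\ell=\ell(z)$. The linear term integrates to zero, so uniformly in $z$,
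$$|p(y)-\ell e^{-\ell y}|\le Ch_n^4(1+y^2)e^{-(\ell-Ch_n^2)y},\qquad y\ge0.$$
The $\chi^2$ divergence of $p$ from this exponential density is thus $O(h_n^8)$. The total variation distance between the $K$-fold products is $O(v_n^{1/2}h_n^4)$, which tends to zero when $h_n^2=o(v_n^{-1/4})$.

For exponential excesses, the conditional law of $V_n$ depends on neither $\ell$ nor $z$. It is the law obtained with Pareto responses independent of $X$. Integrating over $(M,Z_{K+1})$ completes the proof. $\square$
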